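# Optimal Plug-in Recovery of Functional Graphical Models without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the graph and the precision operator of $p$ Hilbertian random elements from a covariance estimate whose entries are accurate to $\delta$ in Hilbert–Schmidt norm. For the functional graphical lasso, Waghmare, Masak and Panaretos obtained an error of order $\delta^{\beta/(1+\beta)}$. They assume regularity of order $\beta\le1$, incoherence, and a condition tying $\delta$ to the maximum degree $d$. We remove the last two assumptions and obtain, by convex programming, the smaller error $\delta^{\min\{\beta,\,2\beta/(1+2\beta)\}}$ for every $\beta>0$. We also determine the strength of the weakest detectable edge, up to constants, for all $\beta$, $\delta$ and $d$. For $\beta<1/2$ this threshold depends on $d$, and at bounded degree it is polynomially smaller than the estimation error. Matching lower bounds hold even for incoherent models. With $\delta\asymp\sqrt{\log p/n}$, the estimation rate and the bounded-degree threshold are minimax among all procedures for Gaussian data observed with noise.

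## 1. Introduction

Consider a second-order random element $X=(X_1,\dots,X_p)$ of a product of Hilbert spaces. When $X$ is Gaussian, its conditional independence graph $G$ is the support of the precision operator $H=R^{-1}-I$, where $R$ is the correlation operator matrix, assumed invertible. We want to recover $H$ and $G$ when $p$ may greatly exceed the sample size $n$.

For scalar vertices there are two standard guarantees. The graphical lasso selects the right graph under an incoherence condition (Ravikumar et al., 2011). Constrained $\ell_1$ minimization, or CLIME, uses a bound on the column sums of the precision matrix instead (Cai, Liu and Luo, 2011). In both cases the error is proportional to that of the covariance estimate. In infinite dimensions, passing from the covariance $C$ to $R$ is ill-posed, and some accuracy must be lost.

Waghmare, Masak and Panaretos (2025), henceforth WMP, bounded this loss for their functional graphical lasso. Their main theorem is a *plug-in* result: it accepts any covariance estimate with entrywise Hilbert–Schmidt error at most $\delta$, however the data were collected. (It is Theorem 5 in the arXiv version, to which all our comparisons refer.) Under incoherence and a regularity condition of order $\beta\in(0,1]$, it states that

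$$
\max_{i,j}\|\hat H_{ij}-H_{ij}\|_2\lesssim\delta^{\beta/(1+\beta)}\qquad\text{provided that}\qquad\delta\lesssim d^{-1-1/\beta},\tag{1.1}
$$

and that edges stronger than this bound are detected. Here $d$ is the maximum degree of $G$. We show that neither incoherence nor the degree condition is needed, and we replace both conclusions by optimal ones.

### 1.1. Related Work

Qiao, Guo and James (2019) and Zapata, Oh and Petersen (2022) apply group penalties to principal component scores, under finite-dimensionality or partial separability conditions. Neighbourhood selection (Lee et al., 2023; Zhao et al., 2024) imposes conditions on regression operators. Li and Solea (2018) and Waghmare and Panaretos (2023) threshold the inverse of a ridge-regularized correlation operator. Lin et al. (2026) extend this approach to distribution-valued vertices, with $p$ polynomial in $n$.

Li, Yan and Zhang (2026) obtain minimax rates in a functional exponential family. They assume a known Gaussian reference measure with prescribed eigenvalue decay and, for growing graphs, bounded degree and irrepresentability. In our problem the marginal covariances are unknown and their eigenvalues are unrestricted. To our knowledge, (1.1) is the best existing guarantee in this setting.

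Several of our tools are borrowed. The inversion step and its error identity are operator versions of CLIME. Spectral cut-off under a source condition is classical (Engl, Hanke and Neubauer, 1996), and Mollenhauer, Mücke and Sullivan (2022) use spectral regularization on spaces of Hilbert–Schmidt operators. Competition between errors in the data and errors in the operator is familiar from Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008). Li, Yan and Zhang (2026) observe that coordinates omitted at a common neighbour can imitate an edge. Our lower bounds exploit a related effect.

### 1.2. Contributions

Define two exponents by

$$
e_1=\min\Big\{\beta,\frac{2\beta}{1+2\beta}\Big\},\qquad
e_2=\begin{cases}\dfrac{\beta(1+8\beta-4\beta^2)}{(1+2\beta)^2},&\beta<1/2,\\[2mm] e_1,&\beta\ge1/2.\end{cases}
$$

We have $e_1>\beta/(1+\beta)$ for all $\beta>0$, and $e_2>e_1$ for $\beta<1/2$.

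First, we estimate $H$ with entrywise error of order $\delta^{e_1}$ for every $\delta\le1$, whatever the degree. Besides regularity, we need only a bound on the column sums of $R^{-1}$. We prove that the constants in the theorem of WMP already supply this bound, so no assumption is added in exchange for incoherence.

Second, we find the detection threshold for edges as a function of $\beta$, $\delta$ and $d$. For $\beta\ge1/2$ it is $\delta^{e_1}$. For $\beta<1/2$ it increases from $\delta^{e_2}$ at bounded degree to $\delta^{e_1}$ at $d\asymp\delta^{-\beta}$. A convex feasibility test attains it throughout this range.

Third, we prove that no plug-in procedure improves on either result, even under all the assumptions of WMP.

For sub-Gaussian samples and edges of strength at least $\theta$, the sufficient sample sizes for exact recovery, divided by $\log p$, compare as follows.

| $\beta$ | WMP (incoherent models) | Here, any degree | Here, bounded degree |
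|---|---|---|---|
| $1/4$ | $\theta^{-10}+d^{10}$ | $\theta^{-8}$ | $\theta^{-72/11}$ |
| $1/2$ | $\theta^{-6}+d^{6}$ | $\theta^{-4}$ | $\theta^{-4}$ |
| $\ge1$ | $\theta^{-4}+d^{4}$ | $\theta^{-2-1/\beta}$ | $\theta^{-2-1/\beta}$ |

Our procedures differ from the penalized likelihood estimator, and we do not claim that the latter works without incoherence. All comparisons hold the structural constants of Section 4 fixed.

### 1.3. Structure of the Article

Sections 2–4 give the notation, the problem and the assumptions. Section 5 defines the procedures and Section 6 states the results. The Appendix proves the theorems.

## 2. Background and Notation

### 2.1. Operators and Operator Matrices

Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_p$, $p\ge2$, be a product of real separable Hilbert spaces, with inclusions $E_j:\mathcal H_j\to\mathcal H$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, $B^*$ for the adjoint, and $u\otimes v$ for the map $f\mapsto\langle v,f\rangle u$.

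An operator matrix $B=[B_{ij}]$ has diagonal part $\operatorname{dg}B$ and off-diagonal part $B_0$. The entries of a diagonal matrix or of a single column carry one index. For matrices and columns alike, put

$$
\|B\|_{2,\infty}=\max_{i,j}\|B_{ij}\|_2,\qquad\|B\|_c=\max_j\sum_i\|B_{ij}\|.
$$

We will often use, without comment, the inequalities

$$
\|WB\|_{2,\infty}\le\|W\|_{2,\infty}\|B\|_c,\qquad\|B^*W\|_{2,\infty}\le\|B\|_c\|W\|_{2,\infty}.\tag{2.1}
$$

The Löwner–Heinz inequality states that $0\preceq B\preceq B'$ implies $B^r\preceq B'^r$ for $0<r\le1$. If $B,B'$ are compact and self-adjoint, and $g$ is Lipschitz on an interval containing their spectra, then

$$
\|g(B)-g(B')\|_2\le\operatorname{Lip}(g)\,\|B-B'\|_2.\tag{2.2}
$$

This follows by taking matrix entries between an eigenbasis of $B$ and one of $B'$.

### 2.2. Correlation and Precision Operators

Let $C$ be the covariance of $X$ and $D=\operatorname{dg}C$. For $i\ne j$ there is a unique contraction $R_{ij}$, acting between the closed ranges of $D_j$ and $D_i$, with $C_{ij}=D_i^{1/2}R_{ij}D_j^{1/2}$ (Baker, 1973). Set $R_{jj}=I$. When $R$ is boundedly invertible, write $\Omega=R^{-1}=I+H$. Then

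$$
H=-R_0\Omega=-\Omega R_0=-R_0-R_0H.\tag{2.3}
$$

The graph $G$ joins $i\ne j$ when $H_{ij}\ne0$, and we call $\|H_{ij}\|_2$ the *strength* of the edge. By Theorem 2 of WMP, missing edges express conditional uncorrelatedness, and conditional independence if $X$ is Gaussian. Let $S$ be the set of ordered pairs that are edges or lie on the diagonal.

## 3. Problem Statement

We are given $\delta\in(0,1]$ and a self-adjoint Hilbert–Schmidt operator matrix $\hat C$ such that

$$
\|\hat C-C\|_{2,\infty}\le\delta.\tag{3.1}
$$

Self-adjointness is no restriction, since symmetrization preserves (3.1). A *plug-in procedure* is a function of $\hat C$, which may also use $\delta$ and the parameters of the model class. We ask how accurately such a procedure can estimate $H$, and how weak an edge it can detect without reporting false ones.

This formulation covers the tail conditions of WMP. If $\mathbb P(\|\hat C_{ij}-C_{ij}\|_2\ge\delta)\le1/f(n,\delta)$ for all $i,j$, and $f(n,\delta)\ge p^\tau$, then (3.1) holds with probability at least $1-p^{2-\tau}$. Theorems 1–3 hold on that event with no further requirement on $n$.

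## 4. Assumptions

### 4.1. Regularity

**Assumption 1.** We have $\|D\|\le1$ and $R_0=D^\beta\Phi D^\beta$, where $\beta>0$ and $\|\Phi\|_{2,\infty}\le L$.

The bound on $D$ fixes the units. The rest is Assumption 3 of WMP, without the restriction $\beta\le1$.

### 4.2. Summability

**Assumption 2.** The operator $R$ is boundedly invertible and $\|\Omega\|_c\le M$.

To compare this with WMP, let $\Gamma$ be the map $B\mapsto RBR$ on Hilbert–Schmidt operator matrices, and let $\Gamma_{SS}$ be its compression to those supported on $S$. When $R$ is invertible, both maps are positive definite and boundedly invertible. Put

$$
\rho_0=\|R\|_c,\qquad\gamma_0=\max_{e\in S}\sum_{f\in S}\|(\Gamma_{SS}^{-1})_{ef}\|.
$$

The constants $\rho$ and $\gamma$ hidden in (1.1) are the corresponding sums, with the departure from the identity measured in Hilbert–Schmidt norm. Hence $\rho_0\le\rho$ and $\gamma_0\le\gamma$.

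**Lemma 1.** *If $R$ is boundedly invertible, then $\|\Omega\|_c\le\rho_0\gamma_0\le\rho\gamma$.*

*Proof.* Let $B$ have a single nonzero entry $B_{jj}$, with $\|B_{jj}\|_2=1$. Then $\Omega B$ is supported on $S$ and $\Gamma(\Omega B)=BR$. Therefore $\Omega B=\Gamma_{SS}^{-1}(BR)_S$, and for $(i,j)\in S$,

$$
\|\Omega_{ij}B_{jj}\|_2\le\sum_{l:(j,l)\in S}\|(\Gamma_{SS}^{-1})_{(i,j),(j,l)}\|\,\|R_{jl}\|.
$$

The supremum of the left side over $B_{jj}$ is $\|\Omega_{ij}\|$. Now sum over $i$. Since $\Gamma_{SS}^{-1}$ is self-adjoint, its column sums are at most $\gamma_0$, and the claim follows. ∎

Thus the hypotheses of WMP imply ours with $M=\rho\gamma$. The converse fails, since every invertible correlation matrix has a finite $M$, whether or not it is incoherent.

From now on, $d\ge2$ is an integer upper bound on the degrees of $G$. Constants in $\lesssim$ and $\asymp$ depend only on $\beta,L,M$ unless we say otherwise.

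## 5. Methodology

Put

$$
s=\beta+\tfrac12,\qquad\eta=\delta^{\beta/s},\qquad\omega=\max\{\eta,\delta^\beta\}=\delta^{e_1}.
$$

### 5.1. Estimation

**Step 1. Correlation.** Clip the eigenvalues of $\hat C_{jj}$ to $[0,1]$ to obtain $\hat D_j$. Let $A$ be diagonal with entries $A_j=\hat D_j+\delta I$. Let $(u_{jk})_k$ be an orthonormal eigenbasis of $A_j$, with eigenvalues $a_{jk}$. Set $\hat R_{jj}=I$ and

$$
\hat R_{ij}=\sum_{k,l:\ a_{ik}a_{jl}>\delta^{1/s}}\frac{\langle u_{ik},\hat C_{ij}u_{jl}\rangle}{\sqrt{a_{ik}a_{jl}}}\;u_{ik}\otimes u_{jl},\qquad i\ne j.
$$

**Step 2. Inversion.** For each $j$, solve the following convex program over Hilbert–Schmidt columns $\Xi:\mathcal H_j\to\mathcal H$:

$$
\text{minimize }\|E_j+\Xi\|_c\quad\text{subject to}\quad\|\hat R(E_j+\Xi)-E_j\|_{2,\infty}\le\lambda.\tag{5.1}
$$

Collect the solutions as the columns of $\check H$, using zero for an infeasible program.

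**Step 3. Thresholding.** Obtain $\hat H$ from $(\check H+\check H^*)/2$ by deleting all entries of Hilbert–Schmidt norm at most $2M\lambda$.

The gain in the exponent comes from Step 1. A ridge $t$ on each marginal has bias $t^\beta$ and amplifies errors by $t^{-1}$. A cut-off at $t$ on *products* of eigenvalues has the same bias, but amplifies errors only by $t^{-1/2}$.

### 5.2. Edge Testing

Let $\beta<1/2$. Variances of order $\delta$ are known only up to a constant factor, and this makes $H$ uncertain by $\delta^\beta$. Rescaling a vertex does not change the graph, however, so we can do better by testing each edge directly. Put

$$
\chi=\min\{\delta^\beta,\ d\delta^{2\beta}\},\qquad\zeta=\min\{\eta,\ d\eta^2\delta^{-\beta}\},
$$

and define the weights

$$
w(x)=(1+d^{-2}x^{-2\beta})^{-1/2},\quad w(0)=0,\qquad V=w(A),\qquad Q=\delta^{1/2}A^{-1/2}.
$$

Fix a constant $\ell$. For $i\ne j$, a *certificate* for $(i,j)$ is a column $\Theta=E_j+\Xi$, with $\Xi$ Hilbert–Schmidt and $\Xi_i=0$, such that

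$$
\|V^{-1}\Xi\|_c\le\ell,\qquad\|\hat R\Theta-E_j\|_{2,\infty}\le\ell(\eta+\chi),\qquad\|Q_i(\hat R\Theta)_iV_j\|_2\le\ell\zeta.\tag{5.2}
$$

The graph $\hat G$ omits $\{i,j\}$ exactly when both $(i,j)$ and $(j,i)$ have certificates.

A certificate is an approximate column of the inverse that makes no use of vertex $i$. The last constraint demands a closer fit in the directions where $X_i$ has small variance. After discretization, (5.1) and (5.2) are semidefinite programs.

For $\beta\ge1/2$ no test is needed, and $\hat G$ denotes the graph of $\hat H$.

## 6. Theoretical Guarantees

### 6.1. Finite Sample Theory

**Theorem 1 (Correlation).** *Under Assumption 1 and (3.1), $\|\hat R-R\|_{2,\infty}\le\kappa\omega$, where $\kappa=c_\beta(1+L)$ and $c_\beta$ depends only on $\beta$.*

**Theorem 2 (Precision).** *Suppose that Assumptions 1 and 2 and (3.1) hold, and take $\lambda=\kappa M\omega$. Then (5.1) has a solution for each $j$, and for any choice of solutions,*

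$$
\|\hat H-H\|_{2,\infty}\le4\kappa M^2\,\delta^{e_1}.
$$

*Moreover, $\hat H_{ij}=0$ whenever $H_{ij}=0$. In particular, every edge stronger than $4\kappa M^2\delta^{e_1}$ is retained, and $\|\hat H-H\|_2\le4\kappa M^2\sqrt{|S|}\,\delta^{e_1}$.*

The detection threshold is

$$
\vartheta=\begin{cases}\eta,&\beta\ge1/2,\\ \chi+(\delta^{1/2}\zeta)^{\beta/s},&\beta<1/2.\end{cases}
$$

**Theorem 3 (Model Selection).** *There are constants $\ell$ and $c_1$, depending only on $\beta,L,M$, with the following property. Under Assumptions 1 and 2 and (3.1), $\hat G$ is a subgraph of $G$ and contains every edge stronger than $c_1\vartheta$. If all edges are this strong, then $\hat G=G$.*

For $\beta<1/2$ we have $1/2<s<1$ and $2\beta\le s^2$, which give

$$
\delta^{2\beta}\le\eta\le\delta^\beta,\qquad\delta^{1/2}\le\eta^2\delta^{-\beta}\le\zeta\le\eta,\qquad\delta^\beta\chi\le\zeta,\qquad\eta+\chi\le\vartheta\le2\delta^\beta.\tag{6.1}
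$$

Since $(\delta^{1/2-\beta}\eta^2)^{\beta/s}=\delta^{e_2}$, it follows that $\delta^{e_2}\le\vartheta\le2d\,\delta^{e_2}$. At the other extreme, $\vartheta\asymp\delta^{e_1}$ when $d\ge\delta^{-\beta}$.

### 6.2. Optimality

Take $\mathcal H_j=\mathbb R^2$; the examples embed in any larger spaces. Let $\mathcal W_d$ be the class of covariances that satisfy Assumption 1 with $L=1$, have degree at most $d$, and obey

$$
\max_j\sum_{i\ne j}\|R_{ij}\|_2\le1/20.
$$

A Neumann series shows that they satisfy Assumption 2 with $M=2$.

They also satisfy all the assumptions of WMP. In operator norm, the row sums of $\Gamma-I$ are at most $(21/20)^2-1<1/9$. Hence those of $\Gamma_{SS}^{-1}-I$ and of $\Gamma_{S^cS}\Gamma_{SS}^{-1}$ are at most $1/8$. The entries act on four-dimensional spaces, so passing to Hilbert–Schmidt norms at most doubles these sums. Thus $\rho,\gamma\le5/4$, and incoherence holds with parameter $\alpha=3/4$.

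**Theorem 4 (Lower Bounds).** *There is an absolute constant $c_0>0$ such that the following hold for all $\beta>0$, $d\ge2$, $p\ge d+1$ and $0<\delta\le1/2$.*

1. *There are $C,C'\in\mathcal W_d$ with $\|C-C'\|_{2,\infty}\le\delta$ and $\|H-H'\|_{2,\infty}\ge c_0\omega$.*
2. *There are $C,C'\in\mathcal W_d$ with $\|C-C'\|_{2,\infty}\le\delta$ whose graphs differ, although every edge of either graph has strength at least $c_0\vartheta$.*

The input $\hat C=C$ satisfies (3.1) for both members of a pair. Hence every plug-in procedure has worst-case error at least $c_0\omega/2$, and none recovers all graphs with edges of strength at least $c_0\vartheta$. Theorems 2 and 3 are therefore sharp in both $\delta$ and $d$.

### 6.3. Sub-Gaussian Random Elements

Suppose that we observe $n$ independent copies of $Y=X+\varepsilon$. The noise $\varepsilon$ is independent of $X$, has known covariance, and may be zero. Assume that

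$$
\mathbb E\exp(\|Y_j-\mathbb EY_j\|^2/\sigma^2)\le2\qquad\text{for all }j.
$$

Let $\hat C$ be the empirical covariance of $Y$ minus the covariance of $\varepsilon$.

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\tau>2$. Put $\delta=c_2\sigma^2\sqrt{\tau\log p/n}$, where $c_2$ is a sufficiently large absolute constant. If $n\ge\max\{1,c_2^2\sigma^4\}\,\tau\log p$, then the conclusions of Theorems 2 and 3 hold with probability at least $1-p^{2-\tau}$.*

In particular, with constants now depending also on $\sigma$ and $\tau$,

$$
\|\hat H-H\|_{2,\infty}\lesssim(\log p/n)^{e_1/2}.
$$

If all edges have strength at least $\theta\in(0,1]$, then $n\gtrsim\theta^{-2/e_1}\log p$ suffices for exact recovery at any degree. For fixed $d$, it suffices that $n\gtrsim\theta^{-2/e_2}\log p$.

The next result applies to all functions of the data, including those that are not plug-in procedures.

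**Theorem 6.** *Let $X$ be centred Gaussian. There is $c_3>0$, depending only on $\beta$, such that the following hold.*

1. *Let $\mathcal H_j=\mathbb R^2$, $\varepsilon\sim N(0,I)$, $p\ge6$ and $n\ge\log p$. For every estimator of $H$ there is $C\in\mathcal W_2$ under which the entrywise error is at least $c_3(\log p/n)^{e_1/2}$ with probability at least $1/2$. For every estimator of $G$ there is $C\in\mathcal W_2$, with all edges of strength at least $c_3(\log p/n)^{e_2/2}$, under which it fails with probability at least $1/2$.*
2. *Let $\varepsilon=0$ and let $\mathcal H_1$ be infinite-dimensional. For every estimator of $H$ there is a model with $L=1$, $M=2$, $\operatorname{tr}D_j\le1$ and at most one edge, under which the entrywise error is at least $c_3n^{-\beta/(1+2\beta)}$ with probability at least $1/2$.*

With noise, our estimation rate is thus minimax for every $\beta$. So is our sample size for graph recovery, at any degree if $\beta\ge1/2$ and at fixed degree otherwise. Without noise, the power of $n$ in the estimation rate remains optimal for $\beta\ge1/2$.

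**Remark.** For $\beta<1/2$, we do not determine the minimax rate for noiseless samples, and we prove sharpness for growing $d$ only in the plug-in sense. As in WMP, the tuning uses the parameters of the model class.

## 7. Appendix

### 7.1. Estimation of the Correlation Operator

**Lemma 2.** *We have $\delta I\preceq A\preceq2I$ and $D\preceq A\preceq D+2\delta I$. Moreover, $\|A^r-D^r\|$ is at most $(2\delta)^r$ for $0<r\le1$, and at most $r2^r\delta$ for $r>1$.*

*Proof.* Clipping is 1-Lipschitz and fixes $D_j$, so (2.2) gives $\|\hat D_j-D_j\|_2\le\delta$. The order relations follow. For $r\le1$, Löwner–Heinz gives

$$
D^r\preceq A^r\preceq(D+2\delta I)^r\preceq D^r+(2\delta)^rI.
$$

For $r>1$ we have $\|A_j^r-\hat D_j^r\|\le r2^{r-1}\delta$, while $\|\hat D_j^r-D_j^r\|\le r\delta$ by (2.2). ∎

Fix $i\ne j$. The map $T:B\mapsto A_iBA_j$ is positive definite on the Hilbert–Schmidt operators from $\mathcal H_j$ to $\mathcal H_i$, and $T^rB=A_i^rBA_j^r$. Let $t=\delta^{1/s}$, so that $t^\beta=t^{-1/2}\delta=\eta$. Let $P$ be the spectral projection of $T$ on $(t,\infty)$. Then $\hat R_{ij}=T^{-1/2}P\hat C_{ij}$, and for every $B$,

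$$
\hat R_{ij}-T^\beta B=T^{-1/2}P(\hat C_{ij}-T^sB)-(I-P)T^\beta B.
$$

Consequently, for $0\le r\le1/2$,

$$
\|T^r(\hat R_{ij}-T^\beta B)\|_2\le t^r\eta\,\big(\delta^{-1}\|\hat C_{ij}-T^sB\|_2+\|B\|_2\big).\tag{7.1}
$$

For $\beta<1/2$ we compare $\hat R$ with the true cross-covariances normalized by the estimated marginals. Put

$$
K=A^{-1/2}D^{1/2},\qquad\tilde R=I+KR_0K^*,\qquad W=\hat R-\tilde R.
$$

**Lemma 3.** *Let $\beta<1/2$. Then $\|K\|\le1$, $\|A^{-s}D^s\|\le3$, and*

$$
\|W\|_{2,\infty}\le(1+9L)\eta,\qquad\|A^\beta WA^\beta\|_{2,\infty}\le(1+9L)\eta^2,\qquad\|\tilde R-R\|_{2,\infty}\le8L\delta^\beta.
$$

*Proof.* Lemma 2 gives $KK^*\preceq I$ and $\|A^{-s}D^s\|\le1+\delta^{-s}(2\delta)^s\le3$. Take $B=A_i^{-s}D_i^s\Phi_{ij}D_j^sA_j^{-s}$. Then $\|B\|_2\le9L$, $T^sB=C_{ij}$ and $T^\beta B=\tilde R_{ij}$. Since $\operatorname{dg}W=0$, the two bounds on $W$ follow from (7.1) with $r=0$ and $r=\beta$.

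Next,

$$
(K-I)D^\beta=A^{-1/2}(D^s-A^s)+(A^\beta-D^\beta)
$$

has norm at most $(2^s+2^\beta)\delta^\beta\le4\delta^\beta$. The last bound follows from

$$
\tilde R-R=(K-I)D^\beta\Phi D^\beta K^*+D^\beta\Phi D^\beta(K-I)^*.\qquad∎
$$

*Proof of Theorem 1.* For $\beta<1/2$, apply Lemma 3. Let $\beta\ge1/2$, so that $s\ge1$. For $r\in\{\beta,s\}$, Lemma 2 gives

$$
\|T^r\Phi_{ij}-D_i^r\Phi_{ij}D_j^r\|_2\le(2^r+1)L\|A^r-D^r\|\le c'_\beta L\delta^{\min\{r,1\}}.
$$

The case $r=s$ yields $\|\hat C_{ij}-T^s\Phi_{ij}\|_2\le(1+c'_\beta L)\delta$. The case $r=\beta$ yields $\|T^\beta\Phi_{ij}-R_{ij}\|_2\le c'_\beta L\eta$, because $\min\{\beta,1\}\ge\beta/s$. Now use (7.1) with $r=0$ and $B=\Phi_{ij}$. ∎

### 7.2. Estimation of the Precision Operator

*Proof of Theorem 2.* By Theorem 1,

$$
\|\hat R\Omega-I\|_{2,\infty}=\|(\hat R-R)\Omega\|_{2,\infty}\le\lambda.
$$

Since $H$ is Hilbert–Schmidt by (2.3), the column $HE_j$ is feasible in (5.1), with objective at most $M$.

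For $\Theta=E_j+\Xi$ we have $\Xi=(\hat R\Theta-E_j)-\hat R_0\Theta$. The feasible columns with objective at most $M$ therefore form a bounded set in Hilbert–Schmidt norm. This set is closed and convex, hence weakly compact, and the continuous convex objective attains its minimum on it.

Put $\check\Omega=I+\check H$. Then $\|\check\Omega\|_c\le M$ and $\|\hat R\check\Omega-I\|_{2,\infty}\le\lambda$. As $\hat R$ and $\Omega$ are self-adjoint,

$$
\check H-H=\Omega(\hat R\check\Omega-I)-(\hat R\Omega-I)^*\check\Omega.
$$

Thus $\|\check H-H\|_{2,\infty}\le2M\lambda$, and symmetrization preserves this bound. Thresholding deletes every entry with $H_{ij}=0$ and moves each entry by at most $2M\lambda$. All the claims follow. ∎

### 7.3. Model Selection

For $\beta\ge1/2$, Theorem 3 is contained in Theorem 2. Throughout this subsection $\beta<1/2$. We first transfer regularity from $R_0$ to $H$. One-sided regularity transfers at no cost, while two-sided regularity costs a factor $d$.

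**Lemma 4.** *We have $H=D^\beta F=D^\beta\Psi D^\beta$, where $\|F\|_{2,\infty}\le LM$, $\|F\|_c\le2dLM$ and $\|\Psi\|_{2,\infty}\lesssim d$.*

*Proof.* By (2.3), $H=D^\beta F$ with $F=-\Phi D^\beta\Omega$, and $\|F\|_{2,\infty}\le LM$. Both statements survive when we set the entries of $F$ outside $S$ to zero. Then $\|F\|_c$ and $\|F^*\|_c$ are at most $(d+1)LM$. Substituting $H=F^*D^\beta$ into $H=-R_0-R_0H$ gives the second representation, with $\Psi=-\Phi-\Phi D^\beta F^*$. ∎

The next lemma measures the effect of using the wrong marginals.

**Lemma 5.** *Let $\Lambda=I-K^*K$. Then $R_0\Lambda H=D^\beta N$, where $\|N\|_{2,\infty}\lesssim\chi$.*

*Proof.* We have $0\preceq\Lambda\preceq I$. Since $A^{-1}\succeq(D+2\delta I)^{-1}$, we also have $\Lambda\preceq2\delta(D+2\delta I)^{-1}$. The inequality $x^{2\beta}(2\delta)^{1-2\beta}\le x+2\delta$ for $x\ge0$ now gives

$$
\|D^\beta\Lambda\|^2\le\|D^\beta\Lambda D^\beta\|\le(2\delta)^{2\beta}.
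$$

Take $N=\Phi D^\beta\Lambda H=\Phi D^\beta\Lambda D^\beta F$. The first expression bounds $\|N\|_{2,\infty}$ by $L(M+1)(2\delta)^\beta$. The second bounds it by $2dL^2M(2\delta)^{2\beta}$. ∎

**Lemma 6.** *If $\Theta=E_j+\Xi$ and $\|V^{-1}\Xi\|_c\le x$, then $\|\Theta\|_c\le1+x$ and*

$$
\|W\Theta\|_{2,\infty}\lesssim(1+x)\eta,\qquad\|QW\Theta V_j\|_{2,\infty}\lesssim(1+x)\zeta.
$$

*Proof.* The first two claims follow from $\|V\|\le1$ and Lemma 3. We also have $\|Q\|\le1$, $\|QA^{-\beta}\|\le\delta^{-\beta}$ and $\|A^{-\beta}V\|\le d$. The two bounds on $W$ in Lemma 3 therefore give $\|QWV\|_{2,\infty}\lesssim\zeta$. It remains to note that

$$
\|V^{-1}\Theta V_j\|_c=\|E_j+V^{-1}\Xi V_j\|_c\le1+x.\qquad∎
$$

*Proof of Theorem 3.*

**Step 1: non-edges have certificates.** Suppose that $H_{ij}=0$. Take $\Xi=KHK^*E_j$, so that $\Xi_i=0$. We have $\|V^{-1}f\|\le\|f\|+d^{-1}\|A^{-\beta}f\|$ for all $f$, and $A^{-\beta}KH=A^{-s}D^sF$. Hence

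$$
\|V^{-1}\Xi\|_c\le\|H\|_c+3d^{-1}\|F\|_c\le M+1+6LM.
$$

By (2.3) and Lemma 5,

$$
\tilde R\Theta-E_j=K(R_0+H+R_0K^*KH)K^*E_j=-KD^\beta NK^*E_j.
$$

The entries of this column have Hilbert–Schmidt norm $\lesssim\chi$. Furthermore,

$$
\|QKD^\beta\|=\delta^{1/2}\|A^{s-1}A^{-s}D^s\|\le3\delta^\beta,
$$

so $\|Q_i(\tilde R\Theta)_i\|_2\lesssim\delta^\beta\chi\le\zeta$ by (6.1). Adding $W\Theta$ and applying Lemma 6 verifies (5.2) for a constant $\ell$ depending only on $\beta,L,M$. Fix this $\ell$. The same argument applies to $(j,i)$, so $\hat G\subseteq G$.

**Step 2: an identity implied by a certificate.** Now suppose that $(i,j)$ and $(j,i)$ both have certificates. We must show that $\|H_{ij}\|_2\lesssim\vartheta$. Let $\Theta=E_j+\Xi$ certify $(i,j)$, and put $\Delta=\tilde R\Theta-E_j$. By (5.2) and Lemma 6,

$$
\|\Delta\|_{2,\infty}\lesssim\eta+\chi\le\vartheta,\qquad\|Q_i\Delta_iV_j\|_2\lesssim\zeta.\tag{7.2}
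$$

Let $B=R_0K^*\Theta$, so that $\Delta=\Xi+KB$. Then

$$
K^*\Theta=E_jK_j^*+K^*\Delta-B+\Lambda B.
$$

Multiplying by $R_0$ gives $RB=R_0(E_jK_j^*+K^*\Delta+\Lambda B)$. By (2.3),

$$
B=-H(E_jK_j^*+K^*\Delta+\Lambda B).
$$

Since $\Xi_i=0$, we have $\Delta_i=K_iB_i$. Therefore

$$
K_i(H_{ij}K_j^*+Z)=-\Delta_i,\qquad Z=\big(HK^*\Delta+(R_0\Lambda H)^*K^*\Theta\big)_i.\tag{7.3}
$$

By (7.2) and Lemmas 5 and 6, $\|Z\|_2\lesssim\vartheta$.

**Step 3: both variances large, or both small.** Let $\Pi$ be the spectral projection of $D$ on $(\delta,\infty)$ and let $\Pi^\perp=I-\Pi$. Put $J=A^{1/2}D^{-1/2}\Pi$. These operators are diagonal. We have $K^*J=\Pi$, and $\|J\|^2\le3$ because $A\preceq D+2\delta I$. Multiplying (7.3) on the right by $J_j$ gives

$$
K_iU=-\Delta_iJ_j,\qquad U=H_{ij}\Pi_j+ZJ_j.\tag{7.4}
$$

Multiplying this on the left by $J_i^*$ shows that $\|\Pi_iU\|_2\lesssim\vartheta$. Hence $\|\Pi_iH_{ij}\Pi_j\|_2\lesssim\vartheta$. For small variances, Lemma 4 gives

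$$
\|\Pi_i^\perp H_{ij}\Pi_j^\perp\|_2\le\min\{\delta^\beta\|F_{ij}\|_2,\ \delta^{2\beta}\|\Psi_{ij}\|_2\}\lesssim\chi\le\vartheta.
$$

**Step 4: one small and one large variance.** Let $\phi(x)=x/w(x)^2=x+d^{-2}x^{1-2\beta}$. By Löwner–Heinz,

$$
A^{1/2}V^{-2}A^{1/2}=\phi(A)\preceq\phi(D+2\delta I).
$$

It follows that

$$
\|V^{-1}Jw(D)\|^2\le\sup_{x>\delta}\frac{\phi(x+2\delta)}{\phi(x)}\le3.
$$

Also $D^{1/2}=\delta^{-1/2}AQK$ and $\|\Pi^\perp A\|\le3\delta$. By (7.4),

$$
\Pi_i^\perp D_i^{1/2}Uw(D_j)=-\delta^{-1/2}\,(\Pi_i^\perp A_i)\,(Q_i\Delta_iV_j)\,\big(V_j^{-1}J_jw(D_j)\big),
$$

and (7.2) yields

$$
\|\Pi_i^\perp D_i^{1/2}Uw(D_j)\|_2\lesssim\delta^{1/2}\zeta.\tag{7.5}
$$

Let $h_{kl}$ be the coefficients of $H_{ij}$ in eigenbases of $D_i$ and $D_j$, with eigenvalues $\mu_k$ and $\nu_l$. By Lemma 4, they vanish when $\mu_k\nu_l=0$. Summing over the other pairs,

$$
\sum_{k,l}\frac{h_{kl}^2}{\mu_k^{2\beta}w(\nu_l)^2}\le\|F_{ij}\|_2^2+d^{-2}\|\Psi_{ij}\|_2^2\lesssim1.\tag{7.6}
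$$

Put $z=(\delta^{1/2}\zeta)^{1/s}$, and split the pairs with $\mu_k\le\delta<\nu_l$ into two sets.

* If $\mu_kw(\nu_l)^2\le z$, then $\mu_k^{2\beta}w(\nu_l)^2\le z^{2\beta}$, because $w\le1$ and $2\beta\le1$. By (7.6), these coefficients have Euclidean norm $\lesssim z^\beta$.
* On the pairs with $\mu_kw(\nu_l)^2>z$, the coefficients of $U$ have norm $\lesssim z^{-1/2}\delta^{1/2}\zeta=z^\beta$, by (7.5). Those of $H_{ij}$ differ from them by at most $\|ZJ_j\|_2\lesssim\vartheta$ in norm.

Since $z^\beta\le\vartheta$, we obtain $\|\Pi_i^\perp H_{ij}\Pi_j\|_2\lesssim\vartheta$. The certificate for $(j,i)$ gives the same bound for $\Pi_iH_{ij}\Pi_j^\perp$. All four parts of $H_{ij}$ are now bounded, so $\|H_{ij}\|_2\lesssim\vartheta$. ∎

### 7.4. Lower Bounds

*Proof of Theorem 4.* Let $c>0$ be a small absolute constant. We specify Gaussian models for the first coordinates of a few vertices. Unless stated otherwise, all other coordinates are independent standard normals.

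For scalar variables with variances $v_i$, we call $|R_{ij}|/(v_iv_j)^\beta$ the *regularity ratio*. In every model below, these ratios and the off-diagonal row sums of $R$ are $O(c)$, with absolute constants. This gives membership in $\mathcal W_d$ for small $c$, including when both coordinates carry such models independently.

**Two vertices.** With correlation $r$, we have $H_{12}=-r/(1-r^2)$.

First give both vertices variance $\delta^{1/(2s)}$, and compare $r=0$ with $r=c\eta$. The regularity ratio is at most $c$, and the covariances differ by $c\delta$. The second model has an edge of strength at least $c\eta$. This proves both parts for $\beta\ge1/2$.

For $\beta<1/2$, compare variances $(\delta,1)$ and $r=c\delta^\beta$ with variances $(2\delta,1)$ and $r=c\delta^\beta/\sqrt2$. The covariance matrices differ in one entry only, by $\delta$. The values of $H_{12}$ differ by at least $c(1-2^{-1/2})\delta^\beta$. This completes part 1.

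It remains to prove part 2 for $\beta<1/2$. We use one pair of models for each term of $\vartheta$.

**A family with $m$ common neighbours.** Let $1\le m\le d-1$, $0\le r\le c$ and $0\le a,b\le2c/m$. Let $Z_1,Z_2$ be standard normal with correlation $r$. For $3\le k\le m+2$, put

$$
Z_k=aZ_1+bZ_2+\sqrt{1-q}\,g_k,\qquad q=a^2+b^2+2abr,
$$

where the $g_k$ are further independent standard normals. Write $(r,a,b\mid v_1,v_2,v)$ for the model obtained by rescaling $Z_1$, $Z_2$ and the $Z_k$ to variances $v_1$, $v_2$ and $v$. For distinct $k,l\ge3$,

$$
R_{12}=r,\qquad R_{1k}=a+br,\qquad R_{2k}=b+ar,\qquad R_{kl}=q,
$$

so the off-diagonal row sums are $O(c)$. The joint density gives

$$
H_{12}=\frac{mab}{1-q}-\frac r{1-r^2},\qquad H_{1k}=\frac{-a}{1-q},\qquad H_{2k}=\frac{-b}{1-q},\qquad H_{kl}=0.
$$

In particular, all degrees are at most $d$.

Suppose that $0<a,b\le c/m$. Then $H_{12}$ is positive at $r=mab/2$ and negative at $r=2mab$. Choose a zero $r_*=r_*(a,b)$ between these two values.

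**The term $\chi$.** Take $m=\lfloor\min\{d-1,\delta^{-\beta}\}\rfloor$ and $a=b=c\delta^\beta$. Compare

$$
C'=(r_*,a,a\mid1,1,\delta),\qquad C=(r_*,\,a/\sqrt2,\,a/\sqrt2\mid1,1,2\delta).
$$

All regularity ratios are at most $2c$. The two covariance matrices agree off the diagonal and differ by at most $\delta$ on it. We have $H'_{12}=0$. With $q$ taken from $C'$, and using $m\ge\frac14\min\{d,\delta^{-\beta}\}$,

$$
|H_{12}|=\frac{ma^2}{1-q}-\frac{ma^2/2}{1-q/2}\ge\frac{ma^2}2\ge\frac{c^2\chi}8.
$$

**The term $(\delta^{1/2}\zeta)^{\beta/s}$.** Put $\nu=\delta^{1/s-1}\in[\delta,1]$ and $\mu=(\delta^{1/2}\zeta)^{1/s}\le\delta$. Then

$$
(\delta\nu)^\beta=\eta,\qquad(\delta\nu)^s=\nu\eta^2=\delta,\qquad\zeta=\eta\nu^\beta\min\{d,\nu^{-\beta}\}.
$$

Take $m=\lfloor\min\{d-1,\nu^{-\beta}\}\rfloor$, $a=c\eta$ and $b=c\nu^\beta$. Then $a\le b\le c/m$ and $c^2\zeta/8\le r_*\le2c^2\zeta$. Set $r=r_*\sqrt{\delta/\mu}$, so that $c^2\mu^\beta/8\le r\le2c^2\mu^\beta$. Compare

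$$
C'=(r_*,a,b\mid\delta,1,\nu),\qquad C=(r,\,0,\,b+ar_*\mid\mu,1,\nu).
$$

Consider the regularity ratios at $(1,2)$, $(1,k)$, $(2,k)$ and $(k,l)$. Since $\zeta\le\eta\le\delta^\beta$, they are at most $2c^2,\ 2c,\ 2c,\ 4c^2$ in $C'$. In $C$ they are at most $2c^2,\ 4c^3,\ 2c,\ 4c^2$. The entries of the two covariance matrices compare as follows.

* The diagonals differ only at vertex 1, by $\delta-\mu\le\delta$.
* The entries $(1,2)$ and $(2,k)$ agree by construction.
* Both entries $(1,k)$ lie in $[0,(\delta\nu)^s]=[0,\delta]$, by the bounds on the regularity ratios.
* The entries $(k,l)$ differ by $\nu a^2(1-r_*^2)\le\delta$.

Finally, $H'_{12}=0$, while $|H_{12}|\ge r\ge c^2\mu^\beta/8$.

**Making the other edges strong.** Since $\vartheta=\chi+\mu^\beta$, one of these two pairs has $|H_{12}|\ge c^2\vartheta/16$. In either pair $m\le\delta^{-\beta}$. In both members of the chosen pair, give the second coordinates, independently of the first, the model

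$$
\big(r_*(a',a'),\,a',\,a'\mid1,1,1\big),\qquad a'=c\delta^\beta.
$$

This changes neither $C-C'$ nor the $(1,2)$ entries of the precision operators. Both graphs now contain all edges $\{1,k\}$ and $\{2,k\}$, with strength at least $c\delta^\beta\ge c\vartheta/2$. The only other edge is $\{1,2\}$, and it is present only under $C$. ∎

### 7.5. Sub-Gaussian Random Elements

*Proof of Theorem 5.* We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986). If $\xi_1,\dots,\xi_n$ are independent and centred, with $\mathbb E\|\xi_k\|^q\le q!\,vu^{q-2}/2$ for all integers $q\ge2$, then their average satisfies

$$
\mathbb P(\|\bar\xi\|\ge x)\le2\exp\Big(-\frac{nx^2}{2(v+ux)}\Big).
$$

We may assume that $\mathbb EY=0$. Then $\mathbb E\|Y_j\|^{2q}\le2\,q!\,\sigma^{2q}$. By Cauchy–Schwarz, the moment condition holds for $Y_i\otimes Y_j-\mathbb E[Y_i\otimes Y_j]$ with $(v,u)=(16\sigma^4,2\sigma^2)$, and for $Y_j$ with $(v,u)=(2\sigma^2,\sigma)$.

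Put $y=\sqrt{\tau\log p/n}\le1$, and let $c'$ be a large absolute constant. Outside an event of probability at most $2(p^2+p)p^{-2\tau}\le p^{2-\tau}$, all averages of the first kind have norm at most $c'\sigma^2y$, and all of the second kind have norm at most $c'\sigma y$. Then $\|\hat C-C\|_{2,\infty}\le(c'+c'^2)\sigma^2y$, which gives (3.1). ∎

*Proof of Theorem 6.* We use the following special case of Theorem 2.5 of Tsybakov (2009). Let $P_0,\dots,P_m$, $m\ge2$, have parameters at mutual distance at least $2x$, and suppose that $\mathrm{KL}(P_k\|P_0)\le10^{-3}\log m$ for all $k$. Then every estimator has error at least $x$ with probability at least $1/2$ under some $P_k$.

For part 1, let $\delta=c\sqrt{\log p/n}$ with $c$ small. Take either pair $C,C'$ from Theorem 4, with $d=2$ and three vertices. Form $m=\lfloor p/3\rfloor$ independent triples, and let any remaining vertices be independent standard normal. Under $P_0$, all triples have covariance $C'$. Under $P_k$, the $k$th triple has covariance $C$ instead.

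The observed covariances $\Sigma=C+I$ and $\Sigma'=C'+I$ dominate the identity. Bounding the divergence by its symmetrization gives

$$
\mathrm{KL}(P_k\|P_0)\le\frac n2\operatorname{tr}\big[(C-C')\Sigma'^{-1}(C-C')\Sigma^{-1}\big]\le\frac n2\|C-C'\|_2^2\le\frac92c^2\log p.
$$

Since $p\le m^3$, this is at most $10^{-3}\log m$ for small $c$. With the first pair of Theorem 4, the precision operators are separated by $c_0\delta^{e_1}$. With the second pair, the graphs are distinct and all edges have strength at least $c_0\delta^{e_2}$. Apply the stated bound, using the discrete distance for graphs.

For part 2, let $k=8\lceil n^{1/(1+2\beta)}\rceil$. Let $X_1$ have covariance $I/k$ on a $k$-dimensional subspace. Let all other vertices be one-dimensional with unit variance. The only nonzero cross-correlation is

$$
R_{12}=ck^{-\beta-1/2}z,\qquad z\in\{0,1\}^k.
$$

For small $c$, Assumptions 1 and 2 hold with $L=1$ and $M=2$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies the zero string and at least $2^{k/8}$ others, at mutual Hamming distance at least $k/8$. Their divergences from the model $z=0$ satisfy

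$$
-\frac n2\log(1-\|R_{12}\|_2^2)\le c^2nk^{-2\beta}\le c^2k.
$$

Moreover, $H_{12}=-R_{12}/(1-\|R_{12}\|_2^2)$. The map $x\mapsto x/(1-\|x\|^2)$ has symmetric Jacobian $\succeq I$ on the open unit ball, so it does not decrease distances. The precision operators are therefore separated by $ck^{-\beta}/\sqrt8$, and the claim follows for small $c$. ∎
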